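# When Do Local Bonuses Exist? Policy Optimization for Adversarial MDPs Beyond Rectangular Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy optimization explores through bonuses attached to state-action pairs, whereas confidence sets for structured transitions couple all pairs. For linear-mixture MDPs, Cheng, Zhao and Li (2026) removed the coupling by rectangularization and asked for an extension to general function approximation. We determine when suitable local bonuses exist, up to horizon and logarithmic factors, including the logarithm of the class size.

Let $\mathcal P$ be a known finite class containing the true kernel, and let $D$ be its decoupling coefficient, a loss-free form of the information ratio. We construct bonuses that account for the model error of all policies at total cost $\widetilde{\mathcal O}(H^{3/2}\sqrt{DK\log|\mathcal P|})$ over $K$ episodes of horizon $H$. Conversely, if confidence schemes of any kind achieve cost $\sqrt{D_0n}$ for every $n\le K$, then $D=\widetilde{\mathcal O}(H^2D_0)$. Valid rectangular sets do not suffice: optimism over them has linear regret on a class with $D=\mathcal O(1)$.

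With our bonuses, per-state exponential weights has high-probability regret $\widetilde{\mathcal O}(H^2\sqrt{(H^2D+m)K\log|\mathcal P|})$ under bandit feedback, against adaptive losses that are linear in $m$ known features. The bound does not involve the number of states or policies. The algorithm needs an upper bound on $D$ and enumerates $\mathcal P$, so the guarantees are statistical.

## 1 INTRODUCTION

Optimism in reinforcement learning takes two forms. *Global* methods search a confidence set for one model that looks favorable from the initial state. They succeed under weak conditions, such as low witness rank [Sun et al., 2019] or coverability [Xie et al., 2023]. *Local* methods attach a bonus to each state-action pair and propagate it by dynamic programming. Policy optimization (PO) against adversarial losses relies on the local form, because it runs a separate online learner at each state [Luo et al., 2021].

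Cheng et al. [2026] isolated the difficulty in passing from the first form to the second. In a coupled confidence set, different pairs have different optimistic models, and no single kernel realizes all the backups. They therefore enlarge the set to a product over pairs. Their plug-in principle accepts any confidence sets that are predictable, rectangular and valid, and they observe that for linear mixtures the enlargement preserves the known rate. They leave general function approximation open.

The enlargement does not survive this generalization. Suppose that each unvisited state has its own plausible model that misbehaves only there. Every such model is nearly correct for every policy, yet the product set lets all of them misbehave at once. We therefore ask: *for which transition classes can coupled uncertainty be replaced by local bonuses, and at what price?*

We show that it can be replaced for every finite class whose coupled uncertainty shrinks at the square-root rate along the policies played.

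- **Existence (Theorem 1).** A class with decoupling coefficient $D$ has local bonuses of cost $\widetilde{\mathcal O}(H^{3/2}\sqrt{DK\log|\mathcal P|})$. They use neither the losses nor the policy about to be played.
- **Converse (Theorem 2).** Bounded decoupling is necessary for square-root cost, even for arbitrarily coupled schemes. It also follows from the on-policy eluder condition used to analyze likelihood confidence sets. Relative to that analysis, localization loses only a factor $\mathcal O(H^{5/2}\sqrt{\log K})$.
- **Policy optimization (Theorem 3).** With these bonuses, PO has $\sqrt K$ regret against adaptive linear losses under bandit feedback. This covers linear mixtures, low-rank transitions and revealing POMDPs.
- **Separation (Theorem 4).** Optimism over valid rectangular sets can have linear regret when $D\le20$.

The construction replaces a maximum over models by an *average*. Averages commute with Bellman backups, so no joint maximizer is needed. The averaging weights are learned: a model gains weight whenever some policy would expose an error of that model which the current bonus fails to cover.

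## 2 RELATED WORK

**Adversarial MDPs.** Dilated bonuses are due to Luo et al. [2021]. For linear mixtures with tabular losses, Li and Tsuchiya [2026a] closed the horizon gap left by Cheng et al. [2026]. The tabular minimax rate is now known [Li and Tsuchiya, 2026b; M. Zhang, 2026]. For low-rank transitions, H. Liu et al. [2024] obtained $K^{2/3}$ regret.

The closest general result is that of H. Liu et al. [2025a], with a model-free extension in [H. Liu et al., 2025b]. It is stated through the decision-estimation coefficient (DEC), which covers more classes than decoupling does. That method solves a saddle-point problem over distributions on the policy set $\Pi$ in each episode. Its bandit bound holds in expectation and contains $\log|\Pi|$.

**Function approximation.** For stochastic losses, PO is known to work with pointwise confidence widths [Q. Liu et al., 2023b] or a globally optimistic critic [Tan et al., 2025]. Neu and Pike-Burke [2020] established a duality between optimistic models and bonuses in tabular and factored linear MDPs. Bonuses that are valid only on average were designed for low-rank MDPs [Uehara et al., 2022] and predictive state representations [Huang et al., 2024], using the linear structure of those models. We know of no earlier construction for arbitrary classes with bounded decoupling.

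**Posterior sampling.** Decoupling originates in Russo and Van Roy [2016] and T. Zhang [2022]. Our coefficient is an all-policy, loss-free variant of that of Agarwal and Zhang [2022]. Our weights adapt their optimistically tilted posterior; see also Neu et al. [2024]. Hao and Lattimore [2022] analyzed posterior-disagreement bonuses in a Bayesian setting. The new element here is to tilt by the *shortfall of the bonus itself*. Russo and Van Roy [2014] showed that confidence bounds yield guarantees for posterior sampling, and Theorem 1 goes in the opposite direction.

Table 1: Regret under bandit feedback and unknown transitions, with logarithms other than those displayed omitted.

| Reference | Transitions / losses | Regret | Policy update |
|---|---|---|---|
| Cheng et al. [2026] | linear mixture / tabular | $H^{3/2}(\sqrt{SA}+dS^{3/2})\sqrt K$ | local |
| Li and Tsuchiya [2026a] | linear mixture / tabular | $H^{1/2}(\sqrt{SA}+dS^{3/2})\sqrt K$ | local |
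| H. Liu et al. [2025a] | finite class / convex set | $K\,\mathrm{dec}_\eta+\log(\lvert\Pi\rvert\lvert\mathcal P\rvert)/\eta$ | global |
| Theorem 3 | finite class / linear | $H^2\sqrt{(H^2D+m)K\log\lvert\mathcal P\rvert}$ | local |
| Corollary 1 | linear mixture / linear | $H^{5/2}\sqrt{d(dH^4+m)K}$ | local |

## 3 PROBLEM SETTING

**Layered episodic MDP.** The finite state space has layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, and there are $A\ge2$ actions. Write $\mathcal X_h=\mathcal S_h\times\mathcal A$ and $\mathcal X=\bigcup_{h<H}\mathcal X_h$. For a randomized Markov policy $\pi$ and a kernel $P$, let $q^{\pi,P}(x)$ be the probability of visiting $x\in\mathcal X$. Inner products of functions sum over $\mathcal X$. The true kernel $P^\star$ belongs to a known finite class $\mathcal P$.

**Losses, feedback and regret.** Before episode $k$, an adaptive adversary chooses $\ell_k:\mathcal X\to[0,1]$. The learner runs $\pi_k$ and observes its trajectory, with pairs $x_{k,h}$, and the losses $\ell_k(x_{k,h})$. We assume
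$$\ell_k(x)=\psi(x)^\top\theta_{k,h}\qquad(x\in\mathcal X_h),$$
where $\psi(x)\in\mathbb R^{m_h}$ is known, $\|\psi(x)\|_2\le1$, and $\|\theta_{k,h}\|_2\le W$ for a known $W\ge1$. Put $m=\sum_hm_h$. Arbitrary losses correspond to $m=|\mathcal X|$. The regret is
$$\mathrm{Reg}(K)=\max_\pi\sum_{k=1}^K\langle q^{\pi_k,P^\star}-q^{\pi,P^\star},\ell_k\rangle .$$

The expectation $\mathbb E_k$ conditions on everything before the $k$-th trajectory, including $\pi_k$ and $\ell_k$. For $\delta\in(0,1)$, set
$$\beta=\ln(4H|\mathcal P|/\delta),\qquad L=\ln(3KW^2).$$
The notation $\mathcal O$ hides absolute constants. The notation $\widetilde{\mathcal O}$ also hides logarithms of $K,H,A,W,1/\delta$.

**Distances.** Let $\mathrm{tv}(p,p')=\frac12\|p-p'\|_1$ and $\mathrm{hel}(p,p')=\frac12\|\sqrt p-\sqrt{p'}\|_2^2$. Both lie in $[0,1]$, $\sqrt{\mathrm{hel}}$ is a metric, and $\mathrm{tv}^2\le2\,\mathrm{hel}$. For two kernels, define
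$$\tau_{P,P'}(x)=\mathrm{tv}\big(P(\cdot|x),P'(\cdot|x)\big),\qquad \kappa_{P,P'}(x)=\mathrm{hel}\big(P(\cdot|x),P'(\cdot|x)\big).$$
Write $\mathrm{TV}^\pi(P,P')$ and $\mathrm{Hel}^\pi(P,P')$ for the same distances between the trajectory laws of $\pi$.

**Certificates.** Before episode $k$, a *certificate scheme* uses past policies and trajectories to output a kernel $\hat P_k$ and a width $w_k(\pi)\ge0$ for every policy. The policy $\pi_k$ is then chosen by an arbitrary, possibly randomized, rule. Define the shortfall and the cost by
$$e_k(P)=\sup_\pi\big(\mathrm{TV}^\pi(\hat P_k,P)-w_k(\pi)\big)_+,\qquad \mathrm{Cost}(K)=\sum_{k=1}^K\big(w_k(\pi_k)+e_k(P^\star)\big).\tag{1}$$
Any confidence set gives a scheme: take $w_k(\pi)$ to be the largest $\mathrm{TV}^\pi(\hat P_k,P)$ over the set. While the set contains $P^\star$, the cost is its cumulative width.

A scheme is *local* if $w_k(\pi)=\langle\hat q_k^\pi,b_k\rangle$ for some $b_k:\mathcal X\to[0,\infty)$, where $\hat q_k^\pi=q^{\pi,\hat P_k}$. Abbreviate $\hat q_k=\hat q_k^{\pi_k}$. An episode's loss lies in $[0,H]$, so a local scheme satisfies, for every $\pi$,
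$$\langle q^{\pi_k,P^\star}-q^{\pi,P^\star},\ell_k\rangle\le\langle\hat q_k,\ell_k+Hb_k\rangle-\langle\hat q_k^\pi,\ell_k-Hb_k\rangle+2He_k(P^\star).\tag{2}$$
For example, if $\ell_k$ were announced in advance, value iteration on $(\hat P_k,\ell_k-Hb_k)$ would have regret at most $2H\,\mathrm{Cost}(K)$.

**Decoupling coefficient.** Let $D=D_K(\mathcal P)$ be the smallest number $D\ge H$ with the following property. For every $\bar P\in\mathcal P$ and every finitely supported distribution $\rho$ over pairs $(\pi,P)$ with $P\in\mathcal P$,
$$\mathbb E_\rho\langle q^{\pi,\bar P},\tau_{P,\bar P}\rangle\le\sqrt{D\Big(\big\langle\mathbb E_\rho q^{\pi,\bar P},\ \mathbb E_\rho\kappa_{P,\bar P}\big\rangle+\tfrac1K\Big)}.\tag{3}$$
On the left, each model is tested by its own policy. On the right, it is tested by an independent policy. The coefficient is nondecreasing in $K$ and in $\mathcal P$. Any known upper bound can replace $D$ in our algorithm and its guarantees.

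## 4 ALGORITHM

The algorithm has a certificate module, which never sees a loss, and a policy module, which never accesses $\mathcal P$.

> **Algorithm 1** Policy optimization with averaged bonuses
>
> **Require:** $\lambda\ge2$. Set $\eta=1/(16H^3\lambda)$ and let $\mu_1$ be uniform on $\mathcal P$.
>
> **For** $k=1,\dots,K$:
> 1. Compute $\nu_k$ by (4). If $k=1$ or $\mathrm{tv}(\nu_k,\nu^{\rm ref})>1/4$, start an epoch: set $\nu^{\rm ref}=\nu_k$, compute $\hat P_k$ by (5), and reset $\pi_k$ to uniform. Otherwise keep $\hat P_k=\hat P_{k-1}$.
> 2. Form the bonus $b_k$ by (6).
> 3. Run $\pi_k$ and form $\hat\ell_k$ by (8).
> 4. Update $\mu_{k+1}$ by (7) and $\pi_{k+1}$ by (9)–(10).

### 4.1 LOCAL CERTIFICATES

**A model that rarely changes.** We maintain the tempered posterior [T. Zhang, 2006]
$$\nu_k(P)\propto\prod_{j<k}\prod_{h<H}\sqrt{P(s_{j,h+1}\mid x_{j,h})}.\tag{4}$$
At the start of an epoch, each row of the model is set to a median:
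$$\hat P_k(\cdot|x)\in\operatorname*{argmin}_{p\in\{P(\cdot|x):P\in\mathcal P\}}\ \mathbb E_{P\sim\nu^{\rm ref}}\sqrt{\mathrm{hel}\big(p,P(\cdot|x)\big)}.\tag{5}$$
Thus $\hat P_k$ lies in the rectangular hull of $\mathcal P$, though possibly outside $\mathcal P$. Geometric medians tolerate a constant fraction of misplaced mass [Minsker, 2015], so this model stays accurate throughout its epoch.

**Averaged bonuses.** The bonus is the mean disagreement with $\hat P_k$ under a second distribution $\mu_k$:
$$b_k(x)=\lambda\,\mathbb E_{P\sim\mu_k}\kappa_{P,\hat P_k}(x).\tag{6}$$
Each model is then credited for its uncovered error and charged for its disagreement along the policy played:
$$v_k(P)=\Big(\max_\pi\langle\hat q_k^\pi,\tau_{P,\hat P_k}-b_k\rangle\Big)_+,\qquad c_k(P)=\lambda\langle\hat q_k,\kappa_{P,\hat P_k}\rangle,$$
$$\mu_{k+1}(P)\propto\mu_k(P)\exp\Big(\frac{v_k(P)-c_k(P)}{\lambda H}\Big).\tag{7}$$

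*Remark 1 (Why averaging suffices).* Decoupling makes the mean of $v_k$ under $\mu_k$ small, whatever $\mu_k$ is. Exponential weights transfers this bound to the cumulative shortfall of $P^\star$. The mean charge is exactly $\langle\hat q_k,b_k\rangle$, so the same potential controls the bonuses paid. We never require $b_k(x)$ to dominate the true error at $x$.

### 4.2 LOSS ESTIMATES AND DILATED POLICY UPDATE

**Trimmed least squares.** For each layer $h$, start with $U=\mathcal X_h$ and define
$$\Sigma=\frac{I}{KW^2}+\sum_{x\in U}\hat q_k(x)\psi(x)\psi(x)^\top .$$
While some $x\in U$ has $\|\psi(x)\|^2_{\Sigma^{-1}}>\lambda/2$, delete it and recompute $\Sigma$. This is outlier removal in the style of Dunagan and Vempala [2004]. With the final $U$ and $\Sigma$, set for $x\in\mathcal X_h$
$$\hat\ell_k(x)=\mathbb 1\{x,x_{k,h}\in U\}\,\psi(x)^\top\Sigma^{-1}\psi(x_{k,h})\,\ell_k(x_{k,h}),\qquad \sigma_k(x)=\mathbb 1\{x\in U\}\|\psi(x)\|_{\Sigma^{-1}}^2.\tag{8}$$
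Let $U_k$ be the union of the final sets over the layers. Under full-information feedback, use instead $\hat\ell_k=\ell_k$, $\sigma_k\equiv1$ and $U_k=\mathcal X$.

**Policy update.** Write $(T_kf)(x)=\mathbb E_{s'\sim\hat P_k(\cdot|x),\,a'\sim\pi_k(\cdot|s')}f(s',a')$, with $T_kf=0$ on $\mathcal X_{H-1}$. Define
$$r_k=Hb_k+\frac{\hat\ell_k^2+\sigma_k}{\lambda},\qquad \hat Q_k=\hat\ell_k+T_k\hat Q_k,\qquad B_k=r_k+\Big(1+\frac1H\Big)T_kB_k,\tag{9}$$
$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(-\eta(\hat Q_k(s,a)-B_k(s,a))\big).\tag{10}$$
The recursion for $B_k$ is that of Luo et al. [2021], without a robust maximization. Restarting PO when the model changes also appears in Tiapkin et al. [2025].

**Computational aspects.** The policy update takes two backward passes, in addition to computing (8). The certificate takes one backward pass per model, and all pairwise row distances at each epoch start. The running time is polynomial in $|\mathcal X|$, $m$ and $|\mathcal P|$. We make no efficiency claim for exponentially large classes.

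## 5 MAIN RESULTS

**Theorem 1 (Local bonuses exist).** *Run the scheme of Section 4.1 with $\lambda=\max\{2,\sqrt{DK/(H\beta)}\}$. For every $P^\star\in\mathcal P$ and every rule for choosing policies, with probability at least $1-\delta$, there are at most $10\beta$ epochs and*
$$\mathrm{Cost}(K)=\mathcal O\big(H^{3/2}\sqrt{DK\beta}\big).$$

**Theorem 2 (Decoupling is necessary).** *Let $D_0\ge1$, and suppose that one of the following holds.*

*(a) For every $n\le K$, some certificate scheme, not necessarily local, has $\mathrm{Cost}(n)\le\sqrt{D_0n}$ with probability at least $7/8$, for every $P^\star\in\mathcal P$ and every rule for choosing policies.*

*(b) For all $\bar P\in\mathcal P$, $n\le K$, $\gamma\ge1$ and sequences $(\pi_i,P_i)_{i\le n}$ with $P_i\in\mathcal P$,*
$$\max_i\sum_{j<i}\mathrm{Hel}^{\pi_j}(P_i,\bar P)\le\gamma\quad\Longrightarrow\quad\sum_i\mathrm{TV}^{\pi_i}(P_i,\bar P)\le\sqrt{D_0n\gamma}.$$

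*Then $D=\mathcal O(H^2D_0\ln(2K))$.*

*Remark 2 (The price of locality).* In both cases, Theorem 1 gives local bonuses of cost $\mathcal O(H^{5/2}\sqrt{D_0K\beta\ln(2K)})$. Condition (b) is an on-policy Hellinger form of the eluder-type condition of Q. Liu et al. [2023a]. Applied with $\gamma$ of order $\beta$, it bounds the width of coupled likelihood sets by $\mathcal O(\sqrt{D_0K\beta})$. Local bonuses therefore keep that dependence on $D_0$ and $\log|\mathcal P|$.

**Theorem 3 (Regret).** *In the setting of Section 3, run Algorithm 1 with $\lambda=\max\{2,\sqrt{K(H^2D+mL)/(H^4\beta\ln A)}\}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=\mathcal O\Big(H^2\sqrt{(H^2D+mL)\,K\beta\ln A}\Big).$$
*Under full-information feedback, the statement holds for arbitrary losses in $[0,1]$, with $mL$ replaced by $H$.*

**Theorem 4 (Valid rectangular sets fail).** *For every $K$ there are a class with $H=3$, $A=2$, $|\mathcal P|=16K+1$ and $D\le20$, and a fixed known loss, with the following property. Suppose a learner maintains predictable $(s,a)$-rectangular sets $\mathcal R_k$ such that, for each $P^\star\in\mathcal P$, with probability at least $15/16$ all of them contain $P^\star$. Suppose it plans optimistically over $\mathcal R_k$, or runs exponential weights from the uniform policy on the optimistic values $\inf_{P\in\mathcal R_k}Q^{\pi_k,P}(s,a)$. Then for some $P^\star\in\mathcal P$, its regret is at least $K/4$ with probability at least $1/2$.*

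The next bounds follow by standard arguments, which we include for our definition of $D$.

**Proposition 1 (Examples).**

*(i) If $\sum_x\max_\pi q^{\pi,P}(x)\le C$ for all $P\in\mathcal P$, then $D\le2C$. In particular, $D\le2dAH$ if all transition matrices have rank at most $d$.*

*(ii) Suppose that for each $\bar P\in\mathcal P$ there are vectors $\vartheta(P)\in\mathbb R^d$ and seminorms $\|\cdot\|_\pi$ satisfying the witness-rank-type condition*
$$\langle q^{\pi,\bar P},\tau_{P,\bar P}\rangle\le\|\vartheta(P)\|_\pi\le\sqrt{c\,\langle q^{\pi,\bar P},\kappa_{P,\bar P}\rangle}\qquad\text{for all }\pi,P.$$
*Then $D\le\max\{H,cd\}$. For $d$-dimensional linear mixtures with common features, $D\le2dH^2$.*

*(iii) Consider POMDPs with $O$ observations that are $\Lambda$-revealing: each emission matrix has a left inverse of $\ell_1$ operator norm at most $\Lambda$. Viewed as MDPs over histories, they satisfy $D\le320H^5\Lambda^4AO^3$.*

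**Corollary 1 (Infinite classes).** *Run on a finite cover, Algorithm 1 has the following bandit regret with probability at least $1-2\delta$.*

- *For $d$-dimensional linear mixtures and the linear losses of Section 3, it is $\widetilde{\mathcal O}(H^{5/2}\sqrt{d(dH^4+m)K})$.*
- *For $\Lambda$-revealing POMDPs and losses depending on the step, current observation and action, it is $\widetilde{\mathcal O}(\mathrm{poly}(H,A,O,\Lambda)\sqrt K)$ against all history-dependent policies.*

*Remark 3 (Sharpness and limitations).* Take $n$ equiprobable contexts in which each action leads to a good or a bad state. The usual bandit construction has $|\mathcal P|=A^n$ and $D=\mathcal O(A)$, and forces regret $\Omega(\sqrt{nAK})$ for $K\ge nA$ [Agarwal et al., 2012]. Hence the term $\sqrt{DK\log|\mathcal P|}$ is unimprovable in general, up to factors of $\log A$. We do not claim optimality of the powers of $H$ or of the product $m\log|\mathcal P|$. For tabular losses, the dedicated tabular bounds are sharper than Theorem 3.

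**Regret decomposition (analysis outline).** Adding and subtracting $\hat\ell_k$ and $r_k$ in (2) bounds the regret against $\pi$ by
$$\begin{aligned}
&\underbrace{\sum_k\Big(\langle\hat q_k-\hat q_k^\pi,\hat\ell_k\rangle+\langle\hat q_k^\pi-3\hat q_k,r_k\rangle\Big)}_{\text{REG-TERM}}
+\underbrace{\sum_k\Big\langle\hat q_k,\ \ell_k-\hat\ell_k+\tfrac3\lambda(\hat\ell_k^2+\sigma_k)\Big\rangle}_{\text{BIAS-1}}\\
&+\underbrace{\sum_k\Big\langle\hat q_k^\pi,\ \hat\ell_k-\ell_k-\tfrac1\lambda(\hat\ell_k^2+\sigma_k)\Big\rangle}_{\text{BIAS-2}}+\ 4H\,\mathrm{Cost}(K).
\end{aligned}\tag{11}$$

**Step 1 (certificate).** Lemma 2 bounds the number of epochs and the on-policy model error. Lemmas 3 and 4 then bound the cost.

**Step 2 (local updates).** Within an epoch, REG-TERM involves one known kernel, so model error never multiplies the large bonuses. Lemma 6 bounds this term.

**Step 3 (bandit feedback).** Lemmas 5 and 7 bound both biases, uniformly over comparators and without a union bound over states.

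## 6 CONCLUSION

For finite transition classes, decoupling determines whether square-root certificates exist, up to horizon and logarithmic factors, including $\log|\mathcal P|$. When they exist, they can be made local, and they support PO against adversarial linear losses with bandit feedback. Reaching this generality requires giving up pointwise validity. It remains open whether the bonus weights can be maintained through standard optimization oracles, and whether $m$ and $\log|\mathcal P|$ can be separated in the regret.

## A PROOFS AND TECHNICAL DETAILS

### A.1 ONE-STEP AND TRAJECTORY DISTANCES

The following comparisons are known up to constants; see Foster et al. [2024] for Hellinger subadditivity.

**Lemma 1.** *For any kernels $P,P'$ and policy $\pi$, with $q=q^{\pi,P}$,*
$$\mathrm{TV}^\pi\le\langle q,\tau_{P,P'}\rangle\le2H\,\mathrm{TV}^\pi,\qquad \tfrac1{10}\mathrm{Hel}^\pi\le\langle q,\kappa_{P,P'}\rangle\le4H\,\mathrm{Hel}^\pi.$$

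*Proof.* The first inequality follows by coupling the trajectories one step at a time.

For the upper bounds, let $q_h,q_h'$ be the laws of $x_h$ under $P,P'$. Layer $h$ contributes the distance between $q_h\otimes P$ and $q_h\otimes P'$. By data processing, each of these laws is within the trajectory distance of $q_h'\otimes P'$. Apply the triangle inequality to $\mathrm{tv}$ or $\sqrt{\mathrm{hel}}$, and sum over layers.

For the remaining inequality, work under $P$ and put $Y_h=\prod_{t<h}\sqrt{P'(s_{t+1}|x_t)/P(s_{t+1}|x_t)}$. Then $\mathrm{Hel}^\pi=1-\mathbb EY_H$, and $Y_h^2$ is a supermartingale. Given the path up to $x_h$, the mean of $Y_{h+1}$ is $Y_h(1-\kappa(x_h))$. Let $T$ be the first $h$ with $Y_h\ge2$, or $H$ if there is none. Then
$$z:=1-\mathbb EY_T=\mathbb E\sum_{h<T}Y_h\kappa(x_h)\le2\langle q,\kappa\rangle,\qquad \mathbb E(Y_T-1)^2\le2z.$$
Since $y\le2(y-1)^2$ for $y\ge2$, we have $\mathbb EY_T-\mathbb EY_H\le\mathbb E[Y_T\mathbb 1\{Y_T\ge2\}]\le4z$. Hence $\mathrm{Hel}^\pi\le5z\le10\langle q,\kappa\rangle$. □

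### A.2 THE MODEL CHANGES RARELY AND STAYS ACCURATE

Let $I_1,\dots,I_N$ be the epochs. Suppose $Y_k(i)\ge0$ and $\mathbb E_kY_k(i)\le1$ for each $i$ in a finite set, and that $p_j$ is a distribution on this set fixed at the start of $I_j$. Then
$$\mathbb E\prod_{j=1}^N\Big(\sum_ip_j(i)\prod_{k\in I_j}Y_k(i)\Big)\le1.\tag{12}$$
Indeed, epoch starts are predictable, so truncating the expression after each episode gives a supermartingale starting at one.

**Lemma 2.** *Let $\epsilon_k=\mathrm{Hel}^{\pi_k}(\hat P_k,P^\star)$. With probability at least $1-\delta/2$, we have $N\le10\beta$ and $\sum_k\epsilon_k\le640H\beta$.*

*Proof.* Let $R_k(P)$ be the square root of the likelihood ratio of $P$ to $P^\star$ on trajectory $k$. Then $\mathbb E_kR_k(P)=1-\mathrm{Hel}^{\pi_k}(P,P^\star)$ and $\mathbb E_kR_k(P)^2\le1$. Put $Z_k=\sum_P\prod_{j<k}R_j(P)$. Then $Z_1=|\mathcal P|$, $Z_k\ge1$ and $\nu_k(P)=\prod_{j<k}R_j(P)/Z_k$.

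**Number of epochs.** Apply (12) to $R_k(P)^2$, with $p_j$ the posterior at the start of $I_j$. An epoch $\{k,\dots,k'-1\}$ contributes the factor
$$\Big(\frac{Z_{k'}}{Z_k}\Big)^2\sum_{P:\nu_k(P)>0}\frac{\nu_{k'}(P)^2}{\nu_k(P)}\ \ge\ \Big(\frac{Z_{k'}}{Z_k}\Big)^2\big(1+4\,\mathrm{tv}(\nu_{k'},\nu_k)^2\big),$$
because $\chi^2\ge4\,\mathrm{tv}^2$. The distance exceeds $1/4$ for every epoch except possibly the last. The product is therefore at least $|\mathcal P|^{-2}(5/4)^{N-1}$. It is at most $4/\delta$ with probability $1-\delta/4$, which gives $N\le1+9\beta\le10\beta$.

**Posterior error.** Let $a_k=\mathbb E_{P\sim\nu_k}\mathrm{Hel}^{\pi_k}(P,P^\star)$. Since $\mathbb E_kZ_{k+1}=Z_k(1-a_k)$, the process $Z_{k+1}\exp(\sum_{j\le k}a_j)$ is a supermartingale. Thus $\sum_ka_k\le\beta$ with probability $1-\delta/4$.

**Median error.** Fix $k$ and $x$. Write $\mathsf d(P,P')=\sqrt{\kappa_{P,P'}(x)}$ and $\Delta=\mathsf d(\hat P_k,P^\star)$. The function $f(P)=\mathsf d(\hat P_k,P)-\mathsf d(P^\star,P)$ lies in $[-\Delta,\Delta]$, and (5) gives $\mathbb E_{\nu^{\rm ref}}f\le0$. As $\mathrm{tv}(\nu_k,\nu^{\rm ref})\le1/4$, we get $\mathbb E_{\nu_k}f\le\Delta/2$.

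Also $f(P)\ge\Delta-2\mathsf d(P^\star,P)$, so $\Delta\le4\,\mathbb E_{\nu_k}\mathsf d(P^\star,P)$. Hence $\kappa_{\hat P_k,P^\star}\le16\,\mathbb E_{\nu_k}\kappa_{P,P^\star}$ pointwise. Two applications of Lemma 1, both with occupancy $q^{\pi_k,P^\star}$, give $\epsilon_k\le10\cdot16\cdot4H\,a_k$. □

### A.3 PROOF OF THEOREM 1

We first extend (3) to reference kernels outside the class.

**Lemma 3.** *Let $\hat P$ be any kernel and $\rho$ be as in (3). Put $\bar q=\mathbb E_\rho q^{\pi,\hat P}$ and $a=\langle\bar q,\mathbb E_\rho\kappa_{P,\hat P}\rangle$. Then*
$$\mathbb E_\rho\langle q^{\pi,\hat P},\tau_{P,\hat P}\rangle\le19\sqrt{DHa}+\sqrt{D/K}.$$

*Proof.* Choose $\bar P\in\mathcal P$ with $\langle\bar q,\kappa_{\bar P,\hat P}\rangle\le a$. Draw $\pi'$ and $P$ independently from the marginals of $\rho$. By Lemma 1, both $\mathbb E\,\mathrm{Hel}^{\pi'}(\bar P,\hat P)$ and $\mathbb E\,\mathrm{Hel}^{\pi'}(P,\hat P)$ are at most $10a$. Hence $\mathbb E\,\mathrm{Hel}^{\pi'}(P,\bar P)\le40a$, and Lemma 1 gives
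$$\langle\mathbb E_\rho q^{\pi,\bar P},\mathbb E_\rho\kappa_{P,\bar P}\rangle\le160Ha.$$
The triangle inequality and a change of trajectory law give
$$\langle q^{\pi,\hat P},\tau_{P,\hat P}\rangle\le\langle q^{\pi,\bar P},\tau_{P,\bar P}\rangle+H\,\mathrm{TV}^\pi(\bar P,\hat P)+\langle q^{\pi,\hat P},\tau_{\bar P,\hat P}\rangle.$$
By (3), the first term has mean at most $\sqrt{160DHa}+\sqrt{D/K}$. By $\mathrm{tv}^2\le2\,\mathrm{hel}$ and Cauchy–Schwarz, the others have means at most $H\sqrt{20a}$ and $\sqrt{2Ha}$. Finally, $D\ge H$ and $\sqrt{160}+\sqrt{20}+\sqrt2<19$. □

**Lemma 4.** *For every $\lambda\ge2$, on the event of Lemma 2,*
$$\mathrm{Cost}(K)=\mathcal O\big(KHD/\lambda+\sqrt{DK}+\lambda H^2\beta\big).$$

*Proof.* **Mean credit.** Let $G=\{P:v_k(P)>0\}$ and $p=\mu_k(G)$. If $p>0$, let $\rho$ be the law of $(\pi_P,P)$, where $P\sim\mu_k(\cdot\mid G)$ and $\pi_P$ attains $v_k(P)$. Take $a$ as in Lemma 3 with $\hat P=\hat P_k$. Since $b_k\ge\lambda p\,\mathbb E_\rho\kappa_{P,\hat P_k}$,
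$$\mathbb E_{\mu_k}v_k\le19p\sqrt{DHa}+\sqrt{D/K}-\lambda p^2a\le\frac{91DH}\lambda+\sqrt{D/K}.\tag{13}$$
The last step maximizes over $p\sqrt a$. The final bound is trivial if $p=0$.

**Potential.** For $u,z\in[0,1]$, we have $e^{u-z}\le(1+2u)(1-z/2)\le1+2u-z/2$. Both $v_k/(\lambda H)$ and $c_k/(\lambda H)$ lie in $[0,1]$. Comparing the unnormalized weight of $P^\star$ in (7) with the total weight yields
$$\sum_k\big(v_k(P^\star)-c_k(P^\star)\big)\le\lambda H\ln|\mathcal P|+\sum_k\Big(2\,\mathbb E_{\mu_k}v_k-\tfrac12\mathbb E_{\mu_k}c_k\Big).$$
By (6), $\mathbb E_{\mu_k}c_k=w_k(\pi_k)$. Lemma 1 gives $e_k(P^\star)\le v_k(P^\star)$ and $c_k(P^\star)\le4\lambda H\epsilon_k$. Therefore
$$\tfrac12\mathrm{Cost}(K)\le\lambda H\beta+2\sum_k\mathbb E_{\mu_k}v_k+4\lambda H\sum_k\epsilon_k.$$
Apply (13) and Lemma 2. □

*Proof of Theorem 1.* Lemma 2 bounds the number of epochs. If $\lambda>2$, substitute it into Lemma 4. Otherwise $K\le4\beta$, since $D\ge H$. In that case $b_k\le2$ gives $\mathrm{Cost}(K)\le3HK\le6H\sqrt{K\beta}$. □

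### A.4 PROOF OF THEOREM 2

Fix $\bar P\in\mathcal P$. For $\rho$ as in (3), put $a_\rho(P)=\mathbb E_{\pi'\sim\rho}\mathrm{Hel}^{\pi'}(P,\bar P)$.

**Step 1: indistinguishable models.** Suppose $1\le n\le K$ and $a_\rho(P)\le1/(32n)$ throughout the support of $\rho$. We claim that
$$\mathbb E_\rho\mathrm{TV}^\pi(P,\bar P)\le40\sqrt{D_0/n}.\tag{14}$$

Under (b), draw $n$ independent pairs from $\rho$. Replace $P_i$ by $\bar P$ whenever $\sum_{j<i}\mathrm{Hel}^{\pi_j}(P_i,\bar P)>1$. Given $(\pi_i,P_i)$, this has probability at most $1/32$. Applying (b) with $\gamma=1$ and taking expectations proves (14).

Under (a), run the scheme with policies drawn independently from the policy marginal of $\rho$. Truncating $w_k$ at one does not increase the cost, so assume $w_k\le1$. Put $R=\sqrt{D_0n}\ge1$ and $\bar w_k=\mathbb E_{\pi\sim\rho}w_k(\pi)$. Since $e^{-w}\le1-w/2$ on $[0,1]$, the process $\exp\sum_k(\bar w_k/2-w_k(\pi_k))$ is a supermartingale. Under $\bar P$, the event
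$$E=\Big\{\sum_k\bar w_k\le2R+2\ln8,\quad\sum_ke_k(\bar P)\le R\Big\}$$
therefore has probability at least $3/4$.

For $P$ in the support, the event $E_P=\{\sum_ke_k(P)\le R\}$ has probability at least $7/8$ under $P$. The laws of the whole run under $P$ and $\bar P$ have $\mathrm{hel}\le na_\rho(P)\le1/32$, and so $\mathrm{tv}\le1/4$. Thus $E\cap E_P$ has probability at least $3/8$ under $\bar P$.

On $E\cap E_P$, the triangle inequality through each $\hat P_k$ gives $n\,\mathrm{TV}^\pi(P,\bar P)\le2\sum_kw_k(\pi)+2R$ for every $\pi$. Consequently,
$$\tfrac38\,n\,\mathrm{TV}^\pi(P,\bar P)\le\mathbb E_{\bar P}\Big[\mathbb 1_E\Big(2\sum_kw_k(\pi)+2R\Big)\Big].$$
After averaging over $(\pi,P)\sim\rho$, the right side is at most $6R+4\ln8\le15R$. This proves (14).

It follows that if $a_\rho\le\epsilon$ on the support, for some $\epsilon>0$, then
$$\mathbb E_\rho\mathrm{TV}^\pi(P,\bar P)\le320\sqrt{D_0(\epsilon+1/K)}.\tag{15}$$
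This is trivial for $\epsilon>1/32$. Otherwise take $n=\min\{K,\lfloor1/(32\epsilon)\rfloor\}$ in (14).

**Step 2: peeling.** For general $\rho$, assign each pair to the least $j\ge0$ with $a_\rho(P)\le\epsilon_j:=2^j/K$. There are $J\le2+\log_2K$ nonempty groups, with masses $p_j$. The conditional law on group $j$ is at most $\rho/p_j$, so (15) applies to it with $\epsilon=\epsilon_j/p_j$. Also $\sum_jp_j\epsilon_j\le2\,\mathbb E_\rho a_\rho+1/K$. By Cauchy–Schwarz,
$$\mathbb E_\rho\mathrm{TV}^\pi(P,\bar P)\le320\sum_j\sqrt{D_0\big(p_j\epsilon_j+p_j^2/K\big)}\le320\sqrt{2JD_0\big(\mathbb E_\rho a_\rho+1/K\big)}.$$
Lemma 1 converts this into (3) with coefficient $\mathcal O(H^2JD_0)$. □

### A.5 THE LOSS ESTIMATOR

**Lemma 5.** *Let $\bar\ell_k=\mathbb E_k\hat\ell_k$ and $\zeta_k=\lambda(5\epsilon_k+1/K)$. Pointwise on $\mathcal X$,*
$$|\hat\ell_k|,\ \sigma_k\le\frac\lambda2,\qquad|\bar\ell_k-\ell_k\mathbb 1_{U_k}|\le\frac{\sigma_k}\lambda+\zeta_k,\qquad\frac{\mathbb E_k\hat\ell_k^2}\lambda\le\frac{2\sigma_k}\lambda+\zeta_k.$$
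*Moreover, $\langle\hat q_k,\sigma_k\rangle\le m$ and $\sum_{x\notin U_k}\hat q_k(x)\le2mL/\lambda$.*

*Proof.* Fix a layer $h$. The magnitude bounds follow from trimming and Cauchy–Schwarz. Taking a trace gives $\sum_{x\in\mathcal X_h}\hat q_k(x)\sigma_k(x)\le m_h$.

Deleting $x$ multiplies $\det\Sigma$ by $1-\hat q_k(x)\|\psi(x)\|^2_{\Sigma^{-1}}\le e^{-\lambda\hat q_k(x)/2}$. The total decrease of $\ln\det\Sigma$ is at most $m_h\ln(1+KW^2)\le m_hL$. This bounds the deleted mass.

The other claims are trivial for $x\notin U_k$. For $x\in U_k$, write $\hat\ell_k(x)=f(x_{k,h})$ and $\sigma=\sigma_k(x)$. If $x_{k,h}$ had law $\hat q_k$, the second moment of $f$ would be at most $\sigma$. Its bias would have magnitude
$$\frac{|\psi(x)^\top\Sigma^{-1}\theta_{k,h}|}{KW^2}\le\sqrt{\sigma/K}\le\frac\sigma{2\lambda}+\frac\lambda{2K}.$$
Let $q$ be the actual law of $x_{k,h}$, and put $u=\sqrt q-\sqrt{\hat q_k}$ on this layer. Then $\|u\|_2^2\le2\epsilon_k$, $q-\hat q_k=2u\sqrt{\hat q_k}+u^2$ and $q\le2\hat q_k+2u^2$. Using $|f|\le\lambda/2$,
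$$\Big|\sum(q-\hat q_k)f\Big|\le2\sqrt{2\epsilon_k\sigma}+\lambda\epsilon_k\le\frac\sigma{2\lambda}+5\lambda\epsilon_k,\qquad\sum qf^2\le2\sigma+\lambda^2\epsilon_k.\qquad\square$$

The full-information choices satisfy the same inequalities with $m=H$ and $L=1$. The remaining proofs therefore cover both feedback models.

### A.6 BOUNDING REG-TERM

**Lemma 6.** *For every $\pi$, $\text{REG-TERM}\le16\lambda NH^4\ln A$.*

*Proof.* We have $\hat\ell_k^2/\lambda\le r_k\le2H\lambda$. Hence $0\le B_k\le6H^2\lambda$, and Cauchy–Schwarz gives $\hat Q_k^2\le H\lambda B_k$. It follows that
$$\eta(\hat Q_k-B_k)^2\le B_k/H,\qquad\eta|\hat Q_k-B_k|\le1.$$
Exponential weights from a uniform start, on losses $g_k$ with $\eta|g_k|\le1$, has regret at most $\ln A/\eta+\eta\sum_k\sum_a\pi_k(a)g_k(a)^2$ [e.g., Cheng et al., 2026, Lemma 4].

Fix an epoch. Let $d(s)$ be the state occupancy of $\pi$ under its kernel, and put $\bar B_k(s)=\sum_a\pi_k(a|s)B_k(s,a)$. Weighting the regret at each nonterminal state by $d(s)$ gives
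$$\sum_{k,s,a}d(s)(\pi_k-\pi)(a|s)\,(\hat Q_k-B_k)(s,a)\le\frac{H\ln A}\eta+\frac1H\sum_{k,s}d(s)\bar B_k(s).$$
By the performance-difference identity, the part involving $\hat Q_k$ equals $\langle\hat q_k-\hat q_k^\pi,\hat\ell_k\rangle$. Summing (9) against $\hat q_k^\pi$ gives
$$\sum_{s,a}d(s)(\pi-\pi_k)(a|s)B_k(s,a)=\langle\hat q_k^\pi,r_k\rangle+\frac1H\sum_sd(s)\bar B_k(s)-\Big(1+\frac1H\Big)\bar B_k(s_0).$$
The sums of $d(s)\bar B_k(s)$ cancel. Finally, $(1+1/H)\bar B_k(s_0)\le(1+1/H)^H\langle\hat q_k,r_k\rangle\le3\langle\hat q_k,r_k\rangle$. Each epoch thus contributes at most $H\ln A/\eta$. □

### A.7 BOUNDING THE BIASES AND PROOF OF THEOREM 3

**Lemma 7.** *With probability at least $1-\delta/2$, simultaneously for all $\pi$,*
$$\text{BIAS-1}+\text{BIAS-2}\le\frac{20KmL}\lambda+\lambda NH^2\ln A+3\lambda H\beta+9H\sum_k\zeta_k.$$

*Proof.* Put $t_k=\hat\ell_k/\lambda\in[-\frac12,\frac12]$.

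**BIAS-1.** Let $y_k=(3t_k^2-t_k)/2$, so $|y_k|\le\frac54|t_k|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the function $\xi_k=y_k-\mathbb E_k[y_k+y_k^2]$ satisfies $\mathbb E_ke^{\xi_k(x)}\le1$. Jensen's inequality gives $\mathbb E_k\exp(\langle\hat q_k,\xi_k\rangle/H)\le1$. Hence $\sum_k\langle\hat q_k,\xi_k\rangle\le H\beta$ with probability $1-\delta/4$. Multiplying by $2\lambda$ and then using Lemma 5,
$$\begin{aligned}\text{BIAS-1}&\le2\lambda H\beta+\sum_k\Big\langle\hat q_k,\ \ell_k-\bar\ell_k+\frac{7\,\mathbb E_k\hat\ell_k^2+3\sigma_k}\lambda\Big\rangle\\&\le2\lambda H\beta+\frac{K(2mL+18m)}\lambda+8H\sum_k\zeta_k.\end{aligned}$$

**BIAS-2.** Let $\xi_k'=t_k-t_k^2-\mathbb E_kt_k$. The inequality $e^{t-t^2}\le1+t$ for $t\ge-\frac12$ gives $\mathbb E_ke^{\xi_k'(x)}\le1$. By Lemma 5 and $\ell_k\ge0$,
$$\text{BIAS-2}\le\lambda\sum_k\langle\hat q_k^\pi,\xi_k'\rangle+H\sum_k\zeta_k.$$
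Fix a layer $h$. Under the kernel of epoch $j$, let $p_j^\pi$ and $p_j$ be the laws of $x_h$ for $\pi$ and for the uniform policy. Then $p_j^\pi\le A^Hp_j$ for every $\pi$. By Jensen's inequality,
$$\sum_xp_j^\pi(x)\sum_{k\in I_j}\xi_k'(x)\le H\ln A+\ln\sum_xp_j(x)\prod_{k\in I_j}e^{\xi_k'(x)}.$$
The last term does not involve $\pi$. By (12), its sum over epochs is at most $\beta$ with probability $1-\delta/(4H)$. A union bound over layers gives $\sum_k\langle\hat q_k^\pi,\xi_k'\rangle\le NH^2\ln A+H\beta$ for all $\pi$. □

*Proof of Theorem 3.* Substitute Lemmas 2, 4, 6 and 7 into (11). With probability at least $1-\delta$,
$$\mathrm{Reg}(K)=\mathcal O\Big(\lambda H^4\beta\ln A+\frac{K(H^2D+mL)}\lambda+H\sqrt{DK}\Big).$$
If $\lambda>2$, its stated value gives the theorem. Otherwise $K(H^2D+mL)\le4H^4\beta\ln A$, and the theorem follows from $\mathrm{Reg}(K)\le HK$. □

### A.8 PROOFS OF PROPOSITION 1 AND COROLLARY 1

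Fix $\bar P$ and $\rho$. Abbreviate $q=q^{\pi,\bar P}$, $\bar q=\mathbb E_\rho q$, $\tau=\tau_{P,\bar P}$ and $\kappa=\kappa_{P,\bar P}$.

**(i)** Summing over the support of $\bar q$, Cauchy–Schwarz gives
$$\big(\mathbb E\langle q,\tau\rangle\big)^2\le\Big(\sum_x\frac{\mathbb Eq(x)^2}{\bar q(x)}\Big)\langle\bar q,\mathbb E\tau^2\rangle\le2C\langle\bar q,\mathbb E\kappa\rangle.$$
For rank $d$, the state distributions at a layer span at most $d$ dimensions. Each has coefficients in $[-1,1]$ in a maximum-volume basis chosen among them. All are therefore dominated by one sum of at most $d$ probability vectors, so $C\le dAH$.

**(ii)** For each $(\pi,P)$, choose a supporting vector $z$ with $z^\top\vartheta(P)=\|\vartheta(P)\|_\pi$ and $|z^\top u|\le\|u\|_\pi$ for all $u$. Let $\Gamma=\mathbb Ezz^\top$, and let $z'$ be an independent copy of $z$. Then
$$\big(\mathbb E\,z^\top\vartheta\big)^2\le\mathbb E[z^\top\Gamma^\dagger z]\ \mathbb E[\vartheta^\top\Gamma\vartheta]\le d\,\mathbb E(z'^\top\vartheta)^2\le cd\,\langle\bar q,\mathbb E\kappa\rangle.$$
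For linear mixtures, $\langle q,\tau\rangle$ is itself a seminorm of the stacked parameter difference in $\mathbb R^{dH}$. It is at most $\sqrt{2H\langle q,\kappa\rangle}$.

**(iii)** We use the observable-operator argument of Q. Liu et al. [2022]. A pair $x\in\mathcal X_h$ is a history $(a_0,o_1,\dots,o_h,a_h)$. Let $\pi(x)$ be the product of its action probabilities, and $x^-$ its prefix in $\mathcal X_{h-1}$. Let $u_P(x)\in\mathbb R^O$ list, over $o$, the probability of observing $(o_1,\dots,o_h,o)$ under these actions.

With emission matrices $\mathbb O_h$, left inverses $\mathbb O_h^+$ and latent transitions $\mathbb T_{h,a}$,
$$u_P(x)=M_P(x)u_P(x^-),\qquad M_P(x)=\mathbb O_{h+1}\mathbb T_{h,a_h}\operatorname{diag}\big(\mathbb O_h(o_h|\cdot)\big)\mathbb O_h^+.$$
At $h=0$, take $u_P(x^-)=1$ and $M_P(x)=u_P(x)$. These matrices have at most $HAO^3$ entries in total.

In a product of consecutive matrices, all inner left inverses cancel. What remains is one left inverse followed by latent-state probabilities. So for $x\in\mathcal X_h$, any vector $u$ and any $t>h$, summing over the extensions $x_{h+1},\dots,x_t$ of $x$ gives
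$$\sum\pi(x_t)\,\|M_P(x_t)\cdots M_P(x_{h+1})u\|_1\le\Lambda\,\pi(x)\|u\|_1.\tag{16}$$
Necessarily $\Lambda\ge1$. Consider the following seminorm of $M_P-M_{\bar P}$:
$$F=\sum_{x\in\mathcal X}\pi(x)\,\|(M_P-M_{\bar P})(x)\,u_{\bar P}(x^-)\|_1.$$
Telescoping the products and applying (16) gives $2\,\mathrm{TV}^\pi\le\Lambda F$. In the other direction,
$$(M_P-M_{\bar P})(x)u_{\bar P}(x^-)=(u_P-u_{\bar P})(x)-M_P(x)(u_P-u_{\bar P})(x^-),$$
so (16) gives $F\le4H\Lambda\,\mathrm{TV}^\pi$. By Lemma 1, $\langle q,\tau\rangle\le H\Lambda F\le4H^2\Lambda^2\sqrt{20\langle q,\kappa\rangle}$. Apply (ii). □

*Proof of Corollary 1.* Let $\mathcal P$ be a finite subset of the class that covers it to accuracy $\delta/K$ in the distance $\max_\pi\mathrm{TV}^\pi$. The runs under $P^\star$ and under its nearest element of $\mathcal P$ can be coupled to agree with probability at least $1-\delta$. Their regrets then differ by at most $2H$. It thus suffices to apply Theorem 3 and Proposition 1 to $\mathcal P$.

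For linear mixtures, the valid kernels at one layer lie in the unit ball of a space of dimension at most $d$, under the norm $\max_x\|P(\cdot|x)\|_1$. A volume bound and Lemma 1 give $\ln|\mathcal P|\le dH\ln(3KH/\delta)$.

A revealing POMDP has at most $O$ latent states per layer. A net over its transition and emission probabilities gives $\ln|\mathcal P|=\mathcal O(HAO^2\ln(2KHO/\delta))$. Indicator features for the losses give $m\le HOA$ and $W\le\sqrt{OA}$. □

### A.9 PROOF OF THEOREM 4

Let $n=16K$. At $s_0$, action 1 has loss zero and leads uniformly to one of $z_1,\dots,z_n$. Action 2 has loss $1/2$ and leads to a state $y$. Layer 2 consists of a good state with loss zero and a bad state with loss one. All other losses are zero, and actions after $s_0$ have no effect.

The state $y$ always leads to the good state. Under $P_0$, every $z_i$ leads to the bad state. The kernel $P_i$ differs from $P_0$ only in that $z_i$ leads to the good state. Proposition 1(i) applies with $C\le2+4+4$, so $D\le20$.

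Runs under $P_0$ and $P_i$ can be coupled to agree unless $z_i$ is visited, which has probability at most $K/n=1/16$. Thus, under $P_0$, each $P_i$ belongs to $\bigcap_k\mathcal R_k$ with probability at least $7/8$. By Markov's inequality, with probability at least $1/2$, at least three quarters of $P_1,\dots,P_n$ belong to this intersection.

On that event, rectangularity places in every $\mathcal R_k$ a kernel that sends all the corresponding $z_i$ to the good state. The optimistic loss of action 1 is then at most $1/4$ in every episode, while that of action 2 is at least $1/2$. Both learners in the theorem therefore give action 1 probability at least $1/2$ throughout. Under $P_0$ the true losses of the two actions are $1$ and $1/2$, so the regret is at least $K/4$. □
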